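# Rumors with a Paper Trail: Where Can the Culprit Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

A rumor spreads through a known network under the susceptible-infected (SI) model. We are told which links carried it, but not in which direction or at what time. Is this enough to find the source? We answer the question for every infinite vertex-transitive network. With the line as the only exception, the source can be identified with probability bounded away from zero, and confined to a bounded list with probability close to one, however far the rumor has spread. This includes all lattices of dimension at least two, and even the ladder, which grows linearly. The main tool is a **parity vote**. Take a detour of even length around a path of the observed tree. When exactly one of its links is unused, the parity of that link's position is evidence for the direction in which the rumor travelled along the path. Under subexponential growth, these votes give an estimator whose error has an exponential tail. On $\mathbb Z^d$, $d\ge2$, a list of $O(\log^d(1/\varepsilon))$ suspects therefore contains the source with probability $1-\varepsilon$, which is asymptotically fewer than any method needs on a regular tree. Under exponential growth, we show that the rumor center of the tree succeeds at suitable sizes.

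## 1 Introduction

The record of an outbreak often contains more than a list of its victims. An investigator may know that an infection passed between two people, or that a file passed between two machines, without knowing who had it first. Such a record is a tree without a root, and finding the source means finding that root.

Shah and Zaman [1] began the systematic study of source detection. For networks with cycles they proposed a heuristic in two steps: guess the spanning tree along which the rumor travelled, then apply their tree estimator to it. They identified the first step as the difficult one. We ask about the second. *If the true tree is given, on which networks can the source be found?*

The theory for tree networks does not settle this. In a network with cycles, the branches of the rumor compete for the same nodes. They are not independent, the possible infection orders are not equally likely, and rumor centrality is no longer the likelihood.

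### 1.1 Related Work

When the network is a tree, the infected nodes determine the links that were used, so our question is the one studied in [1]. That paper shows that the detection probability vanishes on the line and stays positive on regular trees of degree at least three. Its results were extended to random trees in [2]. Confidence sets of bounded size were constructed by Bubeck, Devroye and Lugosi [3] for attachment trees and by Khim and Loh [4] for regular trees. Addario-Berry, Fontaine, Khanfir, Langevin and Têtu [5] showed that on regular trees the optimal size at confidence $1-\varepsilon$ is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$. Crane and Xu [6] infer the history of an observed tree under an exchangeability assumption. These analyses rest on branching processes, urns or exchangeability, none of which is available on a lattice.

Two recent papers consider an observation like ours for other processes. Brandenberger, Marcussen, Mossel and Sudan [7] find the root of an embedded nearest neighbor tree. Goenka, Keevash and Przybyłowski [8] observe the edges used by a simple random walk on a vertex-transitive graph. They show that its starting point can be found if the walk is strongly transient, and cannot be found if it is recurrent. We know of no earlier result of this kind for the SI infection tree on $\mathbb Z^d$, $d\ge 2$, or on general transitive graphs.

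Several of our tools are borrowed. The resampling in Lemma 2 follows the pattern arguments of Kesten [9] and of van den Berg and Kesten [10]; see also [11]. The passage from pairwise tests to an estimator is Birgé's [12]. Lemma 3 uses a tree-graph bound in the manner of Aizenman and Newman [13]. Appendix A uses the method of atoms from connectivity theory [14].

### 1.2 Our Contributions

We prove that the line is the only infinite vertex-transitive network on which the source can hide from an observer of the infection tree (Theorem 5). Thus the dichotomy found in [1] for regular trees extends to all transitive graphs. In this larger class, detection requires neither superlinear growth nor transience.

Two different mechanisms are at work. On networks of subexponential growth we use short cycles. We construct an explicit test between two suspects whose error is exponentially small in their distance (Theorem 2). The test rests on an identity that holds conditionally on all infection times, so it needs no information about the shape of the infected region or its fluctuations. It needs no symmetry either, and it applies to finite networks even after everyone has been infected. The resulting estimator has an exponential error tail, which is optimal up to a logarithmic factor in the exponent (Theorem 3).

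On networks of exponential growth there may be no cycles, and there are too many suspects for a union bound. There we show that the branches of the tree split early, so that the rumor center stays near the source (Theorem 4). No assumption of expansion or unimodularity is needed.

### 1.3 Organization

Section 2 defines the model and the estimators. Section 3 develops the properties of parity votes. The theorems are stated in Section 4 and proved in Section 5. Section 6 lists open questions, and Appendix A proves a graph-theoretic proposition.

## 2 Source Estimators from the Infection Tree

### 2.1 Spreading Model and Observation

The network $G=(V,E)$ is a connected simple graph with degrees at most $\Delta$ and graph distance $d$. Paths are self-avoiding. The graph is *transitive* if its automorphisms act transitively on $V$. A transitive graph whose balls of radius $r$ have $b_r$ nodes has *exponential growth* if $\limsup_r r^{-1}\log b_r>0$, and *subexponential growth* otherwise.

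Edges carry independent exponential weights $\tau_e$ of rate 1. The weight $\tau(\gamma)$ of a path is the sum of its edge weights. For any node $x$,

$$
\mathbf P(\text{some path with $k$ edges from $x$ has weight}\le t)\le \frac{(\Delta t)^k}{k!}. \tag{1}
$$

Almost surely, then, any two nodes $x,y$ are joined by a unique lightest path $\gamma_{xy}$. Write $T(x,y)$ for its weight. The sets $A_x(t)=\{y:T(x,y)\le t\}$ are finite.

A rumor with source $u$ reaches $x$ at time $T(u,x)$. This is the SI model of [1]. The **infection tree** $\mathcal T$ is the union of the paths $\gamma_{ux}$, and the *parent* of $x\ne u$ is its predecessor on $\gamma_{ux}$. Let $\mathcal T_N$ be the subtree on the first $N$ infected nodes.

The observer knows $G$ and sees $\mathcal T_N$ as an undirected, unrooted subgraph of $G$. An estimator $\widehat v$ is a possibly randomized function of this observation. We write $\mathbf P_u$ for the law when the source is $u$.

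By memorylessness, each edge between an infected and an uninfected node transmits at rate 1. This has two consequences.

**(M1)** Given the past, the next edge of the tree is uniform among the edges leaving the infected set. This rule does not involve the source. The observer can therefore continue $\mathcal T_N$ by simulation, and the continued tree has the correct law under every $\mathbf P_u$.

**(M2)** Given all infection times, the parents are independent, and the parent of $x$ is uniform among the $k(x)$ neighbors infected before $x$.

To see (M2), note that a node joins at a rate equal to its number of infected neighbors, through a uniformly chosen one of them. That choice has no effect on the later evolution of the infected set. So we may generate all the times first and the parents afterwards.

### 2.2 Source Estimator: The Rumor Center

The rumor centrality of a node $v$ in a finite tree is the number of orders in which the tree can be grown from $v$. A **rumor center** is a node that maximizes it. We use only one fact about it [1, Proposition 1]: deleting a rumor center from a tree with $N$ nodes leaves components with at most $N/2$ nodes each.

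### 2.3 Source Estimator: Parity Votes for Two Suspects

An **ear** of a path $\gamma$ is a path in $G$ with at least two edges, whose two ends lie on $\gamma$ and whose inner nodes do not. It is *even* if its number of edges is even.

Fix an integer $L$, and call an ear *short* if it has at most $L$ edges. For every path $\gamma$, fix a maximal family $\mathcal H(\gamma)$ of short even ears at mutual distance at least 2. Any rule will do, provided that it depends only on $G$ and the undirected path $\gamma$.

Let $u,v$ be two suspects, and let $\gamma$ be the path between them in $\mathcal T$. Write an ear $H\in\mathcal H(\gamma)$ as $x_0,x_1,\dots,x_\ell$, where $x_0$ precedes $x_\ell$ on the way from $u$ to $v$. Its edges are $e_j=x_{j-1}x_j$. Since $\mathcal T$ has no cycle, it omits at least one of them. Define

$$
\operatorname{vote}(H)=\begin{cases}(-1)^j&\text{if $e_j$ is the only edge of $H$ omitted by $\mathcal T$},\\ 0&\text{if more than one edge is omitted,}\end{cases}
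$$

and

$$
S(u,v)=\sum_{H\in\mathcal H(\gamma)}\operatorname{vote}(H),\qquad S(u,u)=0 .
$$

Exchanging $u$ and $v$ replaces $j$ by $\ell+1-j$. Because $\ell$ is even,

$$
S(v,u)=-S(u,v). \tag{2}
$$

The test accuses $u$ rather than $v$ when $S(u,v)>0$.

As an example, take $\ell=2$. The node $x_1$ has two neighbors $x_0,x_2$ on $\gamma$. The ear votes $+1$ if $x_1$ heard the rumor from $x_0$, and $-1$ if it heard it from $x_2$. If $u$ is the source, then $x_0$ was infected first and had the better chance. Section 3.1 shows that this bias survives for every even length.

### 2.4 Source Estimator: The Parity Center

Using (M1), continue $\mathcal T_N$ until every node within distance $L$ of it is infected. This determines $S(v,w)$ for all $v,w\in\mathcal T_N$. Let

$$
\rho(v)=\max\{d(v,w): w\in\mathcal T_N,\ S(v,w)\le0\}
$$

be the distance from $v$ to the farthest rival that it fails to beat. A **parity center** is a node $\widehat v\in\mathcal T_N$ that minimizes $\rho$.

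By (2), for any $u\in\mathcal T_N$ at least one of $S(u,\widehat v)$ and $S(\widehat v,u)$ is nonpositive. Hence

$$
d(u,\widehat v)\le\max\{\rho(u),\rho(\widehat v)\}=\rho(u). \tag{3}
$$

## 3 Parity Votes: Bias & Supply

### 3.1 No Ear Is Biased the Wrong Way

Let $u$ be the source. Call an ear $x_0,\dots,x_\ell$ of $\gamma_{uv}$ **monotone** if $T(u,x_0)<T(u,x_1)<\dots<T(u,x_\ell)$.

**Proposition 1.** *Under $\mathbf P_u$, condition on all infection times and on $\gamma_{uv}$. The votes of the ears in $\mathcal H(\gamma_{uv})$ are then independent, and the vote of $H=(x_0,\dots,x_\ell)$ has mean*

$$
\frac{\mathbf 1\{H\text{ is monotone}\}}{k(x_1)\cdots k(x_{\ell-1})}.
$$

*Proof.* The event $\{\gamma_{uv}=\gamma\}$ concerns only the parents of nodes on $\gamma$. By (M2), the parents of all other nodes remain independent and uniform.

The tree contains every edge of $H$ except $e_j$ if and only if $x_i$ has parent $x_{i-1}$ for $1\le i<j$ and parent $x_{i+1}$ for $j\le i<\ell$. So the vote depends only on the parents of the inner nodes of $H$. This proves independence.

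Put $\xi_i=\mathbf 1\{T(u,x_{i-1})<T(u,x_i)\}$ and

$$
c_j=\prod_{i\le j}\xi_i\prod_{i>j}(1-\xi_i),\qquad 0\le j\le\ell,
$$

where $i$ ranges over $1,\dots,\ell$. The conditional probability that $e_j$ is the only omitted edge is

$$
\frac{\prod_{i<j}\xi_i\prod_{i>j}(1-\xi_i)}{k(x_1)\cdots k(x_{\ell-1})}=\frac{c_{j-1}+c_j}{k(x_1)\cdots k(x_{\ell-1})}.
$$

Since $\ell$ is even, the alternating sum telescopes to

$$
\sum_{j=1}^{\ell}(-1)^j(c_{j-1}+c_j)=c_\ell-c_0 .
$$

Here $c_\ell$ is the indicator that $H$ is monotone. Finally $c_0=0$, because $x_0$ precedes $x_\ell$ on $\gamma_{uv}$ and so was infected earlier. ∎

### 3.2 Networks with Enough Even Ears

A *fan* from $x$ to a set $Y\not\ni x$ consists of three paths from $x$ to $Y$ that share only $x$. We call these paths its legs.

Suppose $x\notin\gamma$ has a fan to $\gamma$ whose legs have length at most $\ell$. Stop each leg when it first meets $\gamma$. Two of the three lengths have the same parity, and therefore

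$$
x\text{ lies on an even ear of $\gamma$ with at most $2\ell$ edges.} \tag{4}
$$

The following definition records what our proof needs from the network.

**Definition 1.** The graph $G$ has the **ear property** with constant $L$ if all degrees are at least 3 and, whenever $d(u,v)\ge2$, there is a set $W\subseteq V$ such that every path $\gamma$ from $u$ to $v$ satisfies the following.

- **(E1)** At least $d(u,v)/L-L$ inner nodes of $\gamma$ lie in $W$.
- **(E2)** Every $x\notin\gamma$ that has a neighbor on $\gamma$ and satisfies $d(x,W)\le2$ lies on an even ear of $\gamma$ with at most $L$ edges.

**Proposition 2.**

*(a) Suppose that $G$ has at least four nodes, and that each node $x$ has a fan with legs of length at most $\ell$ to every set of three other nodes within distance 3 of $x$. Then $G$ has the ear property with $L=2\ell$.*

*(b) Every infinite transitive graph of subexponential growth, other than the line, has the ear property.*

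The proof is in Appendix A. It shows in particular that $\mathbb Z^d$, $d\ge2$, satisfies the hypothesis of (a). That hypothesis is local, so all sufficiently large $d$-dimensional tori satisfy it with the same $\ell$.

## 4 Main Results

### 4.1 The Line: No Detection

We begin with the exception. The following is a minimax form of [1, Theorem 1], included for completeness.

**Theorem 1.** *On $\mathbb Z$, every estimator based on $\mathcal T_N$ satisfies, for all integers $r\ge0$,*

$$
\inf_u\mathbf P_u\big(d(\widehat v,u)\le r\big)\le\frac{2r+1}{\sqrt N}.
$$

### 4.2 Two Suspects: Exponentially Small Error

**Theorem 2.** *Let $G$ be a finite or infinite graph with degrees at most $\Delta$ that has the ear property with constant $L$. There are $C,c>0$, depending only on $\Delta$ and $L$, such that for all nodes $u,v$,*

$$
\mathbf P_u\big(S(u,v)\le0\big)\le Ce^{-c\,d(u,v)}.
$$

### 4.3 Subexponential Growth: Detection by the Parity Center

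**Theorem 3.** *(a) In the setting of Theorem 2, a parity center $\widehat v$ satisfies, for all $u$, $N$ and $r$,*

$$
\mathbf P_u\big(d(\widehat v,u)>r\big)\le C\sum_{w:\,d(u,w)>r}e^{-c\,d(u,w)}.
$$

*In particular, on every infinite transitive graph of subexponential growth other than the line, there are $C',c'>0$ such that*

$$
\sup_{N,u}\mathbf P_u\big(d(\widehat v,u)>r\big)\le C'e^{-c'r}.
$$

*(b) On any infinite graph with degrees at most $\Delta$, for integers $r\ge0$ and $N\ge2r+2$, every estimator satisfies*

$$
\sup_u\mathbf P_u\big(d(\widehat v,u)>r\big)\ge\frac1{2\,\Delta^{2r+1}(2r+1)!}.
$$

So a ball of radius $O(\log(1/\varepsilon))$ around the parity center contains the source with probability $1-\varepsilon$. No estimator can improve this radius by more than a factor of order $\log\log(1/\varepsilon)$. On $\mathbb Z^d$, $d\ge2$, the ball has $O(\log^d(1/\varepsilon))$ nodes. The same upper bound holds uniformly on large tori, even when $N=|V|$.

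### 4.4 Exponential Growth: Detection by the Rumor Center

**Theorem 4.** *Let $G$ be transitive with exponential growth. There is a deterministic sequence $N_j\to\infty$ such that any rumor center $\widehat v_j$ of $\mathcal T_{N_j}$ satisfies*

$$
\lim_{r\to\infty}\ \sup_{j,u}\ \mathbf P_u\big(d(\widehat v_j,u)>r\big)=0 .
$$

At these sizes the estimator uses only the abstract tree. At any other size $N$, the observer first continues $\mathcal T_N$ to the next size $N_j$ by (M1).

### 4.5 Transitive Networks: The Complete Answer

**Theorem 5.** *For an infinite, connected, locally finite transitive graph $G$, the following are equivalent.*

1. *$G$ is not the line.*
2. *There are estimators based on $\mathcal T_N$ with $\lim_{r\to\infty}\sup_{N,u}\mathbf P_u(d(\widehat v,u)>r)=0$.*
3. *There are estimators based on $\mathcal T_N$ with $\inf_{N,u}\mathbf P_u(\widehat v=u)>0$.*

## 5 Proofs

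### 5.1 Proof of Theorem 1

The tree $\mathcal T_N$ is an interval. By (M1), the number of its nodes to the left of the source is binomial with parameters $N-1$ and $1/2$. Every interval therefore has probability at most $N^{-1/2}$ under every source.

The sources $1,\dots,k$ can produce $k+N-1$ different intervals. Any estimate is within distance $r$ of at most $2r+1$ sources. Hence

$$
\sum_{u=1}^k\mathbf P_u\big(d(\widehat v,u)\le r\big)\le (k+N-1)\,\frac{2r+1}{\sqrt N}.
$$

Divide by $k$ and let $k\to\infty$. ∎

### 5.2 Proof of Theorem 2

Let $n=d(u,v)$ and $m(\gamma)=|\mathcal H(\gamma)|$. In this subsection all constants depend only on $\Delta$ and $L$, and $C,c>0$ may change from line to line. We may assume $n\ge2$. We need to know that there are many voters, and that many of them are biased.

**Lemma 1.** *There is $\delta>0$ such that $\mathbf P(m(\gamma_{uv})<\delta n)\le Ce^{-cn}$.*

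**Lemma 2.** *There is $\alpha>0$ such that, with probability at least $1-Ce^{-cn}$, at least $\alpha\, m(\gamma_{uv})$ ears of $\mathcal H(\gamma_{uv})$ are monotone.*

The events in both lemmas are determined by the infection times and $\gamma_{uv}$. Condition on these data. Suppose that there are $m\ge\delta n$ ears, of which at least $\alpha m$ are monotone. By Proposition 1, $S(u,v)$ is a sum of $m$ independent variables in $[-1,1]$, and its mean is at least $\alpha\Delta^{-L}m$. By Hoeffding's inequality, the conditional probability that $S(u,v)\le0$ is at most $\exp(-\alpha^2\Delta^{-2L}\delta n/2)$. Adding the exceptional probabilities from the two lemmas proves the theorem. ∎

*Proof of Lemma 1.* Write $\gamma=\gamma_{uv}$. The point is to show that $\gamma$ does not fill up its own neighborhood.

Take $W$ from Definition 1, and let $W^+$ be the set of nodes within distance 1 of $W$. Call a node $z\in\gamma\cap W^+$ a *fork* if $k(z)\ge2$. Define three counts:

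- $Y$ is the number of nodes of $\gamma\cap W^+$ that have a neighbor off $\gamma$;
- $Z$ is the number of forks;
- $Z'$ is the number of forks whose parent is their earliest infected neighbor.

A fork counted by $Z'$ has a second neighbor whose infection time lies strictly between its own and its parent's. Infection times increase along $\gamma$, so that neighbor is off $\gamma$. Thus $Z'\le Y$.

Next, let $z\in W$ be an inner node of $\gamma$ with no neighbor off $\gamma$. Its degree is at least 3, so some edge not in $\gamma$ joins it to another node of $\gamma$. The later end of this edge is a fork. Each fork arises in this way from at most $\Delta+1$ nodes $z$. By (E1),

$$
n/L-L\le Y+(\Delta+1)Z. \tag{5}
$$

Now condition on the infection times and reveal $\gamma$ backwards from $v$, one parent at a time. The number of steps is bounded, since only finitely many nodes are infected before $v$. By (M2), at each fork the earliest neighbor is chosen with conditional probability at least $1/\Delta$. With $\theta=1-1/(2\Delta)$, the running value of $2^{-Z'}\theta^{-Z}$ is therefore a supermartingale, and

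$$
\mathbf E\big[2^{-Z'}\theta^{-Z}\big]\le1 .
$$

Markov's inequality, together with (5) and $Z'\le Y$, gives

$$
\mathbf P(Y\le\eta n)\le2^{\eta n}\,\theta^{(n/L-L-\eta n)/(\Delta+1)}\le Ce^{-cn}
$$

for a small enough constant $\eta>0$.

Suppose $Y>\eta n$. By (E2), at least $\eta n/\Delta$ nodes lie on short even ears of $\gamma$. By maximality, every short even ear is within distance 1 of a member of $\mathcal H(\gamma)$. So each of these nodes is within distance $2L+1$ of the first node of some member. A ball of that radius has at most $\Delta^{2L+2}$ nodes. Hence $m(\gamma)\ge\eta\Delta^{-2L-3}n$. ∎

*Proof of Lemma 2.* We show that an ear which almost ties with the path is monotone, and that such near-ties are common.

**Step 1: the path is not too long.** Comparison with a fixed path of $n$ edges gives $\mathbf P(T(u,v)>2n)\le(2/e)^n$. Put $K=12\Delta$. By (1), the probability that some path with $Kn$ edges from $u$ has weight at most $2n$ is at most $(2e\Delta/K)^{Kn}\le 2^{-n}$.

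Let $\mathcal P$ be the deterministic set of paths $\gamma$ from $u$ to $v$ that have at most $Kn$ edges and satisfy $m(\gamma)\ge\delta n$. Using Lemma 1, we get

$$
\mathbf P(\gamma_{uv}\notin\mathcal P)\le Ce^{-cn},\qquad|\mathcal P|\le\Delta^{Kn+1}. \tag{6}
$$

**Step 2: most ears have moderate weights.** Call an ear *tame* if every edge with an endpoint on it has weight in $[1/M,M]$. A given short ear fails to be tame with probability at most

$$
\epsilon_M=(L+1)\Delta\,(M^{-1}+e^{-M}).
$$

For a fixed path $\gamma$, these events are independent over $\mathcal H(\gamma)$, because its ears are at mutual distance at least 2. So more than half of them fail with probability at most $(2\sqrt{\epsilon_M})^{m(\gamma)}$. By (6), we can fix a constant $M$ so large that

$$
\mathbf P\big(\text{some $\gamma\in\mathcal P$ has fewer than $m(\gamma)/2$ tame ears in }\mathcal H(\gamma)\big)\le e^{-n}. \tag{7}
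$$

**Step 3: near-ties are monotone.** Fix $\gamma\in\mathcal P$, and write $\mathcal H(\gamma)=\{H_1,\dots,H_m\}$. Let $\Gamma$ be the event that no path from $u$ to $v$ is lighter than $\gamma$. Up to a null set, $\Gamma=\{\gamma_{uv}=\gamma\}$.

Let $\ell_i$ be the number of edges of $H_i$, and let $w_i$ be the weight of the segment of $\gamma$ between the ends of $H_i$. Let $F_i$ be the set of edges incident to an inner node of $H_i$. The sets $F_i$ are disjoint and contain no edge of $\gamma$. Call the edges of $F_i$ that are not on $H_i$ its *side edges*. Every ear has a side edge, since degrees are at least 3.

Call $H_i$ *tuned* if all of the following hold:

- $w_i\in[1/M,LM]$;
- every edge of $H_i$ has weight in the open interval $(w_i/\ell_i,\ w_i/\ell_i+w_i/\ell_i^2)$;
- every side edge has weight greater than $(L+1)M$.

No ear is both tame and tuned. Given the weights on $\gamma$, and provided $w_i\in[1/M,LM]$, fresh weights on $F_i$ make $H_i$ tuned with probability at least some constant $p>0$.

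On $\Gamma$, a tuned ear $H_i=(x_0,\dots,x_{\ell_i})$ is monotone. Indeed, by the triangle inequality the numbers

$$
\tau_{x_{j-1}x_j}-\big(T(u,x_j)-T(u,x_{j-1})\big),\qquad 1\le j\le\ell_i,
$$

are nonnegative. Their sum is $\tau(H_i)-w_i$, which is less than $w_i/\ell_i$. Each weight $\tau_{x_{j-1}x_j}$ exceeds $w_i/\ell_i$, so each time increment is positive.

**Step 4: tuning tame ears preserves $\Gamma$.** Suppose that $\Gamma$ holds and that the ears $H_i$, $i\in J$, are tame. For such $i$ we have $w_i\ge1/M$, because the first edge of the segment touches $H_i$. We also have $w_i\le\tau(H_i)\le LM$, because $\gamma$ is lightest.

Replace the weights on $\bigcup_{i\in J}F_i$ by any values that make these ears tuned, and call the new weights $\tau'$. We claim that $\Gamma$ still holds. Let $\pi$ be a path from $u$ to $v$. For each $i\in J$ there are three cases.

- The path $\pi$ uses no edge of $F_i$. Then this change does not affect it.
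- The path $\pi$ uses a side edge of $H_i$. Every side edge has gained more than $LM$, while the edges of $H_i$ have together lost at most $LM$. So the weight of $\pi\cap F_i$ has increased.
- The path $\pi$ uses an edge of $F_i$ but no side edge. Since $u$ and $v$ are not inner nodes of $H_i$, the path runs through all of $H_i$, whose new weight exceeds $w_i$.

In every instance of the third case, replace $H_i$ by the segment of $\gamma$ between its ends. This produces a walk $\pi'$ from $u$ to $v$, and

$$
\tau'(\pi)\ge\tau(\pi')\ge\tau(\gamma)=\tau'(\gamma).
$$

This proves the claim.

**Step 5: counting.** Let $I$ and $U$ be the sets of indices of the tame ears and the tuned ears. Fix disjoint sets $J,J_0\subseteq\{1,\dots,m\}$. Resampling the weights on $\bigcup_{i\in J}F_i$ preserves the law of the weights, and does not affect whether any other ear is tuned. By Steps 3 and 4,

$$
p^{|J|}\,\mathbf P(\Gamma,\ J\subseteq I,\ U=J_0)\le\mathbf P(\Gamma,\ U=J_0\cup J).
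$$

Multiply by $2^{-|J|-|J_0|}$ and sum over all disjoint pairs $(J,J_0)$. On the left, use $I\cap U=\emptyset$. On the right, a set of size $k$ arises as $J_0\cup J$ in $2^k$ ways. The result is

$$
\mathbf E\Big[\mathbf 1_\Gamma\,2^{-|U|}(1+p/2)^{|I|}\Big]\le\mathbf P(\Gamma).
$$

Define $\alpha>0$ by $2^\alpha=(1+p/2)^{1/4}$. Markov's inequality and $m\ge\delta n$ give

$$
\mathbf P\big(\Gamma,\ |I|\ge m/2,\ |U|<\alpha m\big)\le(1+p/2)^{-\delta n/4}\,\mathbf P(\Gamma).
$$

Sum this over $\gamma\in\mathcal P$. The probabilities $\mathbf P(\Gamma)$ add up to at most 1. Together with (6), (7) and Step 3, this proves the lemma. ∎

### 5.3 Proof of Theorem 3

(a) By (M1), the continued tree has the law of the true one. By (3), the event $d(\widehat v,u)>r$ implies that $S(u,w)\le0$ for some $w$ with $d(u,w)>r$. Theorem 2 and a union bound give the first inequality.

On a transitive graph as in the statement, Proposition 2(b) supplies the ear property. Subexponential growth gives $b_n=O(e^{cn/2})$, so the sum is $O(e^{-cr/2})$.

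(b) Take nodes $u,v$ at distance $2r+1$ and a shortest path $\pi$ between them. At most $\Delta k$ edges leave a set of $k$ nodes. By (M1), under either source the event $\mathcal T_{2r+2}=\pi$ has probability at least $\prod_{k=1}^{2r+1}(\Delta k)^{-1}$.

Given this event, $\mathcal T_N$ has the same law under both sources. No estimate is within distance $r$ of both. So the two error probabilities add up to at least that product. ∎

### 5.4 Proof of Theorem 4

Let $\mu(t)=\mathbf E|A_u(t)|$, which does not depend on $u$. Each infected node transmits at total rate at most $\Delta$, so

$$
\mu(t)\le\mu(t+s)\le e^{\Delta s}\mu(t)\qquad(s,t\ge0). \tag{8}
$$

In particular $\mu$ is continuous. Since $\mathbf E\,T(u,x)\le d(u,x)$, Markov's inequality gives $\mu(2r)\ge b_r/2$. Hence

$$
\lambda=\limsup_{t\to\infty}t^{-1}\log\mu(t)\in(0,\Delta].
$$

Put $\beta=3\lambda/4$. Call $t$ a *record time* if

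$$
\mu(s)\le e^{-\beta(t-s)}\mu(t)\qquad\text{for all }0\le s\le t. \tag{9}
$$

The function $e^{-\beta t}\mu(t)$ is continuous and unbounded, so there are record times $t_j\to\infty$. Set $N_j=\lceil\mu(t_j)/2\rceil$.

Since $2\beta>\lambda$, the sum $Q=\sum_{k\ge0}\mu(k+1)e^{-2\beta k}$ is finite. Define

$$
q(u,z)=\mathbf E\,e^{-2\beta T(u,z)},\qquad Q_r=\sum_{z:\,d(u,z)>r}q(u,z).
$$

Then $\sum_zq(u,z)\le Q$, and so $Q_r\to0$ as $r\to\infty$. By transitivity, $Q_r$ does not depend on $u$.

Finally, let $D_{u,z}(s)$ be the number of nodes $x\in A_u(s)$ with $z\in\gamma_{ux}$. This is the size at time $s$ of the subtree rooted at $z$. We use two lemmas.

**Lemma 3.** *For every record time $t$, every $a\ge0$ and all nodes $u,z$,*

$$
\mathbf E\big[D_{u,z}(t+a)^2\big]\le Q\,e^{2(\Delta+\beta)a}\,\mu(t)^2\,q(u,z).
$$

**Lemma 4.** *For every $\varepsilon>0$ there is $a\ge0$ such that $\mathbf P(|A_u(t+a)|<\mu(t)/2)\le\varepsilon$ for all record times $t$.*

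Fix $\varepsilon>0$ and take $a$ from Lemma 4. With probability at least $1-\varepsilon$, all nodes of $\mathcal T_{N_j}$ lie in $A_u(t_j+a)$. Suppose that this happens and that $z\ne u$ is a rumor center of $\mathcal T_{N_j}$.

Deleting $z$ leaves at most $N_j/2$ nodes in the component of $u$. Hence

$$
D_{u,z}(t_j+a)\ge N_j/2\ge\mu(t_j)/4 .
$$

By Lemma 3, Markov's inequality and a union bound over $z$,

$$
\mathbf P_u\big(d(\widehat v_j,u)>r\big)\le\varepsilon+16\,Q\,e^{2(\Delta+\beta)a}\,Q_r .
$$

The right side does not depend on $j$ or $u$. Let $r\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Lemma 3.* We use the van den Berg–Kesten inequality in the following form [15, 16]: under a product measure, the probability that several events occur on disjoint sets of coordinates is at most the product of their probabilities.

Let $x,y\in A_u(s)$. Let $w$ be the last common node of $\gamma_{ux}$ and $\gamma_{uy}$, and put $k=\lfloor T(u,w)\rfloor$. There are edge-disjoint paths from $u$ to $w$, from $w$ to $x$ and from $w$ to $y$, of weights at most $k+1$, $s-k$ and $s-k$. Applying the inequality and summing over $x,y,w,k$ gives

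$$
\mathbf E|A_u(s)|^2\le\sum_{k=0}^{\lfloor s\rfloor}\mu(k+1)\,\mu(s-k)^2 .
$$

By (8) and (9), $\mu(s)\le e^{\Delta a}e^{-\beta(t-s)}\mu(t)$ for all $0\le s\le t+a$. For such $s$ we therefore have

$$
\mathbf E|A_u(s)|^2\le Q\,e^{2\Delta a}\,e^{-2\beta(t-s)}\,\mu(t)^2. \tag{10}
$$

Now condition on the history of the rumor up to the moment at which $z$ is infected. The descendants of $z$ are reached from $z$ along edges that touch no previously infected node. The weights of those edges are still independent exponentials.

If $T(u,z)>t+a$, then $D_{u,z}(t+a)=0$. Otherwise, $D_{u,z}(t+a)$ is stochastically dominated by the size of a fresh rumor started at $z$ and run for time $s=t+a-T(u,z)$. Apply (10) with this $s$ and take expectations. ∎

*Proof of Lemma 4.* Let $t$ be a record time. For each node $w$ put $f_w=|A_w(t)|$, using the same weights for all $w$. Then $\mathbf Ef_w=\mu(t)$, and (10) gives $\mathbf Ef_w^2\le Q\mu(t)^2$. We show that $f_w$ and $f_{w'}$ are almost uncorrelated when $w$ and $w'$ are far apart, uniformly in $t$.

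Reveal the edge weights in a fixed order, and let $X^w_e$ be the martingale increment of $f_w$ at the edge $e$. Let $f_w^e$ be the value of $f_w$ after $\tau_e$ is resampled. By Jensen's inequality and symmetry, as in the Efron–Stein inequality,

$$
\mathbf E(X_e^w)^2\le\tfrac12\,\mathbf E(f_w-f_w^e)^2=\mathbf E(f_w-f_w^e)_+^2 .
$$

A node $x$ can leave $A_w(t)$ under this resampling only if $\gamma_{wx}$ uses $e$. So $(f_w-f^e_w)_+\le D_{w,z}(t)$ for either endpoint $z$ of $e$. By Lemma 3,

$$
\mathbf E(X^w_e)^2\le Q\mu(t)^2q(w,z).
$$

Assign to each edge one of its endpoints, so that each node is used at most $\Delta$ times. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

$$
\operatorname{Cov}(f_w,f_{w'})=\sum_e\mathbf E\big[X_e^wX_e^{w'}\big]\le\Delta Q\mu(t)^2\sum_z\sqrt{q(w,z)\,q(w',z)} .
$$

If $d(w,w')>2r$, then every $z$ is at distance more than $r$ from $w$ or from $w'$. By Cauchy–Schwarz again, the last sum is at most $2\sqrt{QQ_r}$.

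Choose nodes $w_1,\dots,w_k$ at mutual distances greater than $2r$. Chebyshev's inequality, applied to the average of the $f_{w_i}$, gives

$$
\mathbf P\Big(\max_if_{w_i}<\mu(t)/2\Big)\le4\Big(\frac Qk+2\Delta Q\sqrt{QQ_r}\Big).
$$

Fix $k$ and $r$ so that this is at most $\varepsilon/2$. Then fix the nodes $w_i$, and choose $a$ so that $\mathbf P(\max_iT(u,w_i)>a)\le\varepsilon/2$. None of these choices depends on $t$. Since $T(u,w_i)\le a$ implies $A_{w_i}(t)\subseteq A_u(t+a)$, the lemma follows. ∎

### 5.5 Proof of Theorem 5

Suppose that $G$ is not the line. If it has subexponential growth, statement 2 follows from Theorem 3(a). If it has exponential growth, continue $\mathcal T_N$ to the first size $N_j\ge N$ by (M1), and apply Theorem 4.

Given statement 2, choose $r$ so that the error exceeds $r$ with probability at most $1/2$ for all $N$ and $u$. A uniformly random node of the ball of radius $r$ around $\widehat v$ equals the source with probability at least $1/(2b_r)$. This gives statement 3.

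Finally, statement 3 fails on the line, by Theorem 1 with $r=0$. ∎

## 6 Conclusion and Future Work

On every infinite transitive network except the line, the undirected infection tree locates its source with an error that stays bounded in probability as the rumor spreads. Under subexponential growth, the evidence is the pattern of unused links on short cycles. Under exponential growth, it is the balance of the branches.

Our results require the tree. On a network with cycles this is more information than the infected set, and we make no claim about detection from that set alone.

Three questions about the tree remain open. Does the rumor center itself succeed on $\mathbb Z^d$ for $d\ge2$? Does Theorem 4 hold at all sizes, without continuing the tree? Is the best detection probability bounded below by one absolute constant over all infinite transitive graphs other than the line?

## Appendix A: Proof of Proposition 2

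**(a)** Every node has at least three other nodes within distance 3, so it has a fan, and its degree is at least 3. Take $W=V$. Condition (E1) is immediate.

If $x\notin\gamma$ has a neighbor on $\gamma$, then three consecutive nodes of $\gamma$ lie within distance 3 of $x$. Now (4) gives (E2).

**(b)** The only infinite connected transitive graph of degree at most 2 is the line, so the degree is at least 3. We use three standard facts about an infinite, connected, locally finite transitive graph.

- It has one, two or infinitely many ends [17].
- If it has infinitely many ends, it is nonamenable and hence has exponential growth [18].
- If it has two ends, it is quasi-isometric to $\mathbb Z$ [19].

So $G$ has one or two ends. We also use Menger's theorem in its fan form: $x$ has a fan to $Y$ unless some set of at most two nodes other than $x$ meets every path from $x$ to $Y$.

**Step 1: every nonempty finite set has at least three outside neighbors.** This is classical (see [14]), and we include a proof. Write $\partial F$ for the set of nodes outside $F$ with a neighbor in $F$. Let $\kappa\ge1$ be the minimum of $|\partial F|$ over nonempty finite sets. Call a minimizer of least cardinality an *atom*.

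The function $|F\cup\partial F|$ is submodular, and therefore

$$
|\partial(F\cup F')|+|\partial(F\cap F')|\le|\partial F|+|\partial F'| .
$$

If two atoms meet, their intersection is thus a minimizer, and they coincide. By transitivity the atoms partition $V$, and every node has the same number $k$ of neighbors outside its own atom, where $1\le k\le\kappa$. Counting the edges between an atom $F$ and $\partial F$ gives $k|F|\le k\kappa$. So $|F|\le\kappa$.

Suppose that $\kappa\le2$. The degree is at least 3 and at most $|F|-1+k$, which forces $|F|=k=\kappa=2$. Thus both nodes of any atom are adjacent to both nodes of its boundary.

Let $F'$ be an atom that meets $\partial F$. Then $F\subseteq\partial F'$, so $\partial F'=F$. It follows that $F'\subseteq\partial F$, so $\partial F=F'$. Hence $F\cup F'$ is a finite component of $G$, a contradiction.

**Step 2: one end.** Deleting at most two nodes leaves no finite component, by Step 1, and only one infinite component. So $G$ is 3-connected, and every node has a fan to any three other nodes.

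Up to automorphism, there are finitely many choices of a node together with three nodes within distance 3 of it. The legs of the required fans can therefore be bounded uniformly, and (a) applies.

**Step 3: two ends.** A quasi-isometry provides a height function $h:V\to\mathbb Z$ and an integer $a\ge1$ such that

$$
|h(x)-h(y)|\le a\,d(x,y),\qquad d(x,y)\le a|h(x)-h(y)|+a .
$$

Put $b=a+a(2a^2+a)$ and $R=6b+2a$. By symmetry assume $h(u)\le h(v)$, and let

$$
W=\{z:\ h(u)+R\le h(z)\le h(v)-R\}.
$$

A path $\gamma$ from $u$ to $v$ has at least $(h(v)-h(u)-2R)/a-1$ nodes in $W$, all of them inner nodes. Since $h(v)-h(u)\ge d(u,v)/a-1$, condition (E1) holds for large $L$.

Let $x\notin\gamma$ satisfy $d(x,W)\le2$. Then $h(u)+6b\le h(x)\le h(v)-6b$. Put

$$
Y=\{y\in\gamma:\ |h(y)-h(x)|\le7b\}.
$$

Let $X$ be a set of at most two nodes other than $x$, and let $K$ be the component of $x$ in $G-X$. By Step 1, $K$ is infinite. The level sets of $h$ are finite, so $h$ is unbounded on $K$. Suppose it is unbounded above; the other case is symmetric.

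For each $j\in\{h(x),\,h(x)+3b,\,h(x)+6b\}$, both $K$ and $\gamma$ contain a node whose height is within $a$ of $j$. The node on $\gamma$ belongs to $Y$. The two nodes are at distance at most $2a^2+a$, so a shortest path between them stays at heights within $b$ of $j$. The three paths obtained in this way are disjoint, so one of them avoids $X$. Hence $K$ meets $Y$.

By Menger's theorem, $x$ has a fan to three nodes of $Y$. These nodes lie within distance $7ab+a$ of $x$. Up to automorphism there are finitely many such quadruples of nodes. Fixing one fan for each class that admits one bounds the legs uniformly. Now (4) gives (E2) for large $L$. ∎
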